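# A LOWER BOUND FOR DETERMINISTIC FORWARD–BACKWARD MAXIMAL FLOW ALGORITHMS WITH SHORT MESSAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**—Karzanov-type algorithms find a maximal (blocking) flow by sweeping a layered network forward and backward $O(n)$ times. It is shown that no deterministic rule reduces the number of sweeps to a power of $\log n$, if each node sends polylogarithmically many bits per arc and sweep. This holds even if every node knows the graph, has unlimited computing power, and may also broadcast that many bits. On networks with $n$ nodes and integer capacities at most $n$, such algorithms need $2^{\Omega(\sqrt{\log n/\log\log n})}$ sweeps. In terms of the length $\ell$ of the network, no bound $\ell^{1-\varepsilon}\,\mathrm{polylog}\,n$ is possible. Both results also hold for estimating the maximum flow value within a factor $O(\ell)$, and for that problem the exponent of $\ell$ is best possible.

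## INTRODUCTION

In the Dinic method [1], a maximum value flow is assembled from maximal flows in layered networks. Karzanov [2] found these flows by means of preflows. Tarjan [3] arranged the computation as $O(n)$ alternating sweeps through the layers. Waissi [4] proposed to let both the forward and the backward sweep increase the flow. His bound on the number of sweeps remains linear, but he expected flows of higher value and shorter running times.

This paper asks how much can be gained by making the sweeps cleverer. A node might split its excess in any proportions, or pass on prices, path counts or other advice. If a polylogarithmic number of such sweeps were enough, a maximal flow could be found with a nearly linear number of arc operations, without data structures such as dynamic trees [5].

We prove that this is impossible for deterministic algorithms with short messages. They need $2^{\Omega(\sqrt{\log n/\log\log n})}$ sweeps. On networks whose size is quasi-polynomial in their length $\ell$, they need $\ell^{1-\varepsilon}$ sweeps. Nothing is assumed about the meaning of the messages. The results concern the number of sweeps. They do not bound the running time of unrestricted algorithms, and they do not cover randomized ones.

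The second section reviews earlier bounds, and the third defines the model. The fourth section explains the construction, and the fifth specifies it. The theorems and proofs are in the sixth section. Small examples and a conclusion follow.

## SUMMARY OF EARLIER BOUNDS

The closest results known to us are listed below, for polynomially bounded capacities.

| Authors | Problem and model | Bound |
|---|---|---|
| Tarjan [3] | maximal flow, sweeps | $O(n)$ |
| Cohen [6]; Haeupler, Hershkowitz, Saranurak [7] | maximal flow, parallel time | $\mathrm{poly}(\ell,\log n)$ |
| Balliu et al. [8] | maximal matching, deterministic local rounds | $\Omega(\log n/\log\log n)$ |
| Braverman, Oshman [9] | approximate matching, simultaneous broadcasts by one side | $\Omega(\log n/\log\log n)$ |
| Assadi, Kol, Zhang [10] | maximal matching, simultaneous broadcasts by all nodes | $\Omega(\log\log n)$ |
| Guruswami, Onak [11] | reachability, passes over an unsorted stream, near-linear memory | $\Omega(\log n/\log\log n)$ |

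These lower bounds are at most logarithmic, and they do not carry over to sweeps. One forward sweep decides reachability and computes shortest and widest path values. With broadcasts it also finds a maximal bipartite matching. A lower bound for sweeps must therefore use flow that is limited by several arcs together.

Several ingredients come from earlier work. Leading irrelevant arcs into a small set of nodes is a device of Alon, Nisan, Raz and Weinstein [12]. Hiding the relevant part of a dense graph between recursively built selectors is due to Assadi and Raz [13] and Chen et al. [14]. Directions in convex position were used to force unique paths by Hesse [15]. Our recursion is modelled on Bennett's reversible pebbling [16], and Lemma 2 is a standard rectangle argument of communication complexity. The contributions here are a subnetwork that withstands a complete sweep, and a composition under which the numbers of sweeps add.

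## NOTATION AND BACKGROUND

### The Problem

A layered network has layers $L_0=\{s\},L_1,\dots,L_\ell=\{t\}$, and every arc leads to a higher layer. As in [4], arcs may skip layers. The number $\ell$ is the *length*, and $n$ is the number of nodes. The capacities $\kappa_e$ are integers between $0$ and $U$. Logarithms are to base 2.

A feasible flow is *maximal* if every $s$–$t$ path contains a saturated arc. It need not be integral. The maximum flow value is denoted by $v^*$. It equals the least capacity of a *separating set*, that is, a set of arcs meeting every $s$–$t$ path. A *$\rho$-estimate* is a number between $v^*/\rho$ and $v^*$.

### Sweep Algorithms

The layered graph, with a fixed order inside each layer, is known to all nodes. The input is the capacity vector. Initially each node knows the capacities of its own arcs.

Sweeps $1,3,5,\dots$ visit the nodes one at a time from $s$ to $t$. Sweeps $2,4,6,\dots$ visit them from $t$ to $s$. In a *sweep algorithm of bandwidth $B$*, the visited node

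- performs any deterministic computation on everything it has learned,
- sends a string of $B$ bits to each neighbor, along incoming as well as outgoing arcs, and
- posts a string of $B$ bits, which all nodes can read at once.

The algorithm finds a flow if, after the last sweep, each node can name the flows on its arcs. It finds an estimate if $s$ can name one.

The waves of [3] and the ForwardStep and BackwardStep of [4] are sweeps of bandwidth $O(\log nU)$. The pruning in [4] takes two more sweeps.

### Frames

Fix an integer $k\ge4$, and put $d=2^k$ and $W=d^4$.

A *frame* is a layered graph in which each arc either has a fixed capacity or is *variable*. A variable arc has a *size*. It is either *open*, with capacity equal to its size, or *closed*, with capacity $0$. Variable arcs are of two kinds, cells and switches.

A *box* occupies four consecutive layers. They contain, in order, $d$ inlets, $d$ row nodes, $d$ column nodes and $d$ outlets, each numbered $0,\dots,d-1$. Arcs of capacity $W$ lead from inlet $r$ to row node $r$, and from column node $c$ to outlet $c$. A variable arc, the *cell* $(r,c)$, leads from row node $r$ to column node $c$. The row and column nodes form the *core* of the box and have no other arcs.

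A *switch* is a variable arc of size $W$ that skips exactly four layers.

### The Freezing Game

Let $\delta>0$. Two players act while the sweeps pass over a frame.

The *planner* makes *requests*. A request names a variable arc and a state, open or closed. It is made between two layers of a sweep or at the end of a sweep. Each switch and each box receives at most one request.

The *opponent* may permanently *freeze* cells of a box while a sweep is in the layers of that box. It may freeze at most $\delta d^2$ cells per box in the whole game. An opponent is any deterministic rule that chooses these cells from the requests made so far.

A request for a frozen cell is *refused*. Every other request is *granted*.

## DESCRIPTION OF THE CONSTRUCTION

A box holds $d^2$ bits, but its core can report only $4dB$ bits per sweep. The frozen cells represent those which an algorithm has determined. The planner tries to make the flow value depend on other cells.

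The construction consists of frames that behave like a single arc whose state is decided late.

**Definition.** A *gate of weight $K$ for sweeps $\sigma,\dots,\tau$* is a frame of length at most $K$, together with a *plan*. The plan is a list of timed requests, some of them marked *essential*. It is determined by random choices and by a bit $\beta$. The following conditions must hold.

**(G1)** All requests fall between the start of sweep $\sigma$ and the end of sweep $\tau$. A request for a switch is made in sweep $\sigma$, before that sweep reaches either end of the switch. The bit $\beta$ affects only the states requested at the end of sweep $\tau$.

**(G2)** The essential requests for cells have total size $C$, and those for switches have total size $S$. Here $C$ and $S$ do not depend on the random choices, and $C+S\le KW$.

**(G3)** Every setting of the variable arcs that obeys the essential requests has $v^*\ge W$ if $\beta=1$, and $v^*\le KW/d$ if $\beta=0$.

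**(G4)** Against every opponent, the expected total size of the refused essential requests is at most $4\delta C$.

The *BasicGate* withstands one sweep. The sweep first passes a large collection of boxes. Only afterwards does it meet the switches that determine which $W$ cells matter. Other cells also lead to the sink, but they are fed through a few unit arcs and carry little flow together.

The *CombinedGate* withstands the sweeps of two gates in succession. It contains many copies of the second gate, whose switches are stored as cells of shared boxes. Two trees, built from the first gate, decide which copy joins $s$ to $t$. Until the trees are resolved, the shared boxes do not know which cells to report. Flow can change copies inside a shared box, but a convexity argument shows that it cannot then reach the selected exit.

The random choices belong to the proof only. The algorithm is always deterministic.

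## THE CONSTRUCTION

### BasicGate

Let $\sigma$ be odd, and put $h=4k$, so that $W=2^h$.

**STEP 1.** Choose sets $I_0,\dots,I_{d-1}\subset\{1,\dots,8h\}$ of $h$ elements each, any two having at most $h/2$ elements in common. Their existence is shown in Lemma 3.

**STEP 2.** In layer 1 place a node $(r,u)$, called a *neck*, for every $r\in\{0,\dots,d-1\}$ and $u\in\{0,1\}^{I_r}$. Join $s$ to each neck by an arc of capacity 1.

**STEP 3.** In layers 2 to 5 place a box for every $x\in\{0,1\}^{8h}$. Its cells have size 1. Feed inlet $r$ of box $x$ from the neck $(r,x|_{I_r})$ by an arc of capacity $W$.

**STEP 4.** In layer 6 place a node $(r,c,y)$, called a *hub*, for all $r,c$ and every 0–1 vector $y$ on the complement of $I_r$. The *boxes of the hub* are the $W$ boxes $x$ that agree with $y$ outside $I_r$. The *cells of the hub* are the cells $(r,c)$ of these boxes. Join outlet $c$ of each of these boxes to the hub by an arc of capacity $W$.

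**STEP 5.** There are $d^2 2^{7h}=d^{30}$ hubs. Make them the leaves of a complete binary tree of depth $30k$, directed towards its root $t$. Every arc of the tree is a switch.

**STEP 6 (plan).** When sweep $\sigma$ is between layers 5 and 6, choose a hub uniformly at random. Request that the switches on its path to $t$ be open, and that the other switches entering this path be closed. At the end of the sweep, request that the cells of the hub be open if $\beta=1$ and closed if $\beta=0$. All these requests are essential.

For even $\sigma$, reverse all arcs and the order of the layers, and exchange $s$ and $t$.

### CombinedGate

Let $G'$ be a gate for sweeps $\sigma,\dots,\tau'$. Let $G''$ be a gate for sweeps $\tau'+1,\dots,\tau$, of length $\ell''\le d$.

**STEP 1.** A *line* is a triple of integers $\lambda=(z_1,z_2,\theta)$ with
$$0\le z_1<d^3,\qquad 0\le z_2<d^5,\qquad 0\le\theta<d^2 .$$
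There are $Q=d^{10}$ lines. The *direction* of $\lambda$ is $\theta$. Its *position* at time $i$, for $0\le i\le\ell''$, is
$$p_\lambda(i)=(z_1+i\theta,\;z_2+i\theta^2).$$
All positions lie in the set $\Pi$ of the $4d^8$ integer points of $[0,2d^3)\times[0,2d^5)$.

**STEP 2.** Place side by side one copy of $G''$ for each line.

**STEP 3.** For each switch $e$ of $G''$, do the following. Let $i,\dots,i+3$ be the layers of $G''$ that it skips, and call $i$ its *time*. Delete all copies of $e$. In these four layers place a *shared box* $(e,p)$ for every $p\in\Pi$, with cells of size $W$.

For a line $\lambda$, write its direction as $\theta=rd+c$ with $0\le r,c<d$. Join the tail of $e$ in copy $\lambda$ to inlet $r$ of the box $(e,p_\lambda(i))$. Join outlet $c$ of that box to the head of $e$ in copy $\lambda$. Both arcs have capacity $W$. The cell $(r,c)$ of that box is said to *represent* $e$ in copy $\lambda$.

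**STEP 4.** Take a complete binary tree directed away from $s$, whose leaves are the sources of the $Q$ copies. Take another directed towards $t$, whose leaves are their sinks. Both have depth $10k$. Replace every tree arc by a copy of $G'$, called a *selector*.

**STEP 5 (plan, first part).** Choose a line $\lambda$ uniformly at random. Run the plans of all selectors with independent random choices.

The $20k$ selectors on the two tree paths belonging to copy $\lambda$ are the *path selectors*, and they receive the bit 1. All others receive the bit 0. The $20k$ siblings of the path selectors are the *side selectors*. Only path and side selectors keep their essential marks.

**STEP 6 (plan, second part).** Run the plan of $G''$ in copy $\lambda$, with fresh random choices and the bit $\beta$. Redirect each request for a switch to the cell that represents it. Keep the essential marks. Make no requests in the other copies.

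## DISCUSSION

Four lemmas prepare the main theorem.

**Lemma 1.** *The value of a maximal flow is an $\ell$-estimate.*

**Proof.** Let the flow $g$ be maximal, with value $v$. Its saturated arcs form a separating set. Also, $g$ decomposes into paths of at most $\ell$ arcs. Hence $v^*\le\sum_e g_e\le\ell v$. ∎

**Lemma 2.** *Let an algorithm of bandwidth $B$ make $T$ sweeps over a frame, and put $\delta=4BT/d$. There is an opponent with the following property. Take two lists of requests that differ only in the states requested at the end of sweep $T$. Suppose that each request for a switch is made before sweep 1 reaches either of its ends. Then there are two inputs, each obeying the granted requests of one list, on which $s$ gives the same answer.*

**Proof.** Call a string *public* if it is posted, or is sent along an arc that is not a cell.

The opponent runs the algorithm. When sweep 1 first reaches an end of a switch, the switch is given its requested state, or is closed if there was no request. For each box $x$ the opponent keeps a nonempty set $X_x$ of settings of the cells, initially all $2^{d^2}$ of them. It maintains the following invariant:

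> All inputs that have the switch states fixed so far, and a setting from $X_x$ in every box $x$, have produced the same public strings.

A node outside the cores knows only fixed capacities, switch states and public strings. Its visit therefore preserves the invariant.

The knowledge of a core node of box $x$ is determined by the setting of $x$ and the public strings. Such a node emits two public strings: one to its inlet or outlet, and one posted. The opponent keeps in $X_x$ only the settings that produce the most frequent pair. This preserves the invariant and divides $|X_x|$ by at most $2^{2B}$. If no request has yet been granted in $x$, the opponent then freezes all cells that are constant on $X_x$.

A core is visited $2dT$ times in all. Until a request is granted in $x$, we therefore have $|X_x|\ge 2^{d^2-4dBT}$. So at most $4dBT=\delta d^2$ of its cells are frozen, as the game requires.

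When a request for a cell is granted, it is the only request for that box, and the cell is not constant on $X_x$. The opponent restricts $X_x$ to the settings that obey the request. The set remains nonempty.

The two lists lead to the same public strings, because they differ only after the last visit. For each list, take an input from the final sets $X_x$. The source is not a core node, so it cannot distinguish the two inputs. ∎

Below, the *elements* of a graph are its nodes and arcs.

**Lemma 3.** *The BasicGate is a gate of weight $156k$ for the single sweep $\sigma$. It has at most $d^{35}$ elements.*

**Proof.** Reversal preserves boxes, switches and flow values, so let $\sigma$ be odd.

To obtain the sets $I_r$, split $\{1,\dots,8h\}$ into $h$ blocks of eight. Consider the $8^h$ sets that contain one element of each block. At most $2^h8^{h/2}$ of them share $h/2$ or more elements with a given one. Greedy selection thus yields at least $2^{h/2}\ge d$ suitable sets.

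The length is $6+150k\le156k$. Each of the $d^{32}$ boxes, with its arcs from necks and to hubs, has at most $3d^2$ elements. The remainder has fewer than $d^{34}$. This gives the bound $d^{35}$.

Condition (G1) is immediate. Condition (G2) holds with $C=W$ and $S=60kW$.

For (G3), let $(r,c,y)$ be the chosen hub. The inlets $r$ of its $W$ boxes are fed by $W$ different necks. If $\beta=1$, one unit passes through each cell of the hub and then along the open switches. Hence $v^*\ge W$.

If $\beta=0$, consider an $s$–$t$ path without closed arcs. It passes through the chosen hub. It therefore uses a cell $(r',c)$ with $r'\ne r$ in one of the boxes of the hub. These boxes differ only on $I_r$. Their inlets $r'$ are thus fed by at most $2^{|I_r\cap I_{r'}|}\le d^2$ necks. Over all $r'\ne r$ there are at most $d^3$ such necks. The unit arcs into them, together with the closed arcs, form a separating set. Hence $v^*\le d^3=W/d$.

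For (G4), note that the first request is made after sweep $\sigma$ has passed the boxes. So the set of cells frozen at the end of that sweep does not depend on the chosen hub. The hubs partition the cells into groups of $W$, and at most a fraction $\delta$ of all cells is frozen. The expected refused size is at most $\delta W$. ∎

**Lemma 4.** *Let $G'$ and $G''$ have weights $K'$ and $K''\le d$, and at most $N$ elements each. Their CombinedGate is a gate of weight $40kK'+K''$ for sweeps $\sigma,\dots,\tau$. It has at most $d^{11}N$ elements.*

**Proof.** The length is at most $20kK'+K''$. There are fewer than $4Q$ selectors, and $Q$ copies of $G''$. Each switch of $G''$ gives rise to $4d^8$ boxes of at most $2d^2$ elements, and to $2Q$ further arcs. The total is at most $15QN\le d^{11}N$.

*Conditions (G1) and (G2).* The only remaining switches lie in the selectors, so they are requested in sweep $\sigma$ as required. A shared box belongs to one switch of $G''$, and therefore receives at most one request. The bit $\beta$ enters only through the plan of $G''$. With primes marking the constants of the two given gates,
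$$C=40kC'+C''+S'',\qquad S=40kS' .$$
This proves both conditions.

*Condition (G3).* Take a setting that obeys the essential requests. Give each switch of $G''$ the state of the cell that represents it in copy $\lambda$, and give each cell of $G''$ its state in that copy. The resulting network $G''_\lambda$ obeys the essential requests of $G''$.

If $\beta=1$, the path selectors and a subdivision of $G''_\lambda$ lie in series between $s$ and $t$. Each can carry $W$ units, so $v^*\ge W$.

For $\beta=0$ we first prove a claim: *every path from the source of copy $\lambda$ to the sink of copy $\lambda$ stays in this subdivision.*

Suppose the path crosses shared boxes with times $i_1<\dots<i_m$. Put $i_0=0$, $i_{m+1}=\ell''$ and $\Delta_j=i_{j+1}-i_j>0$. Before, between and after these boxes, the path runs in copies $\mu_0=\lambda,\mu_1,\dots,\mu_m=\lambda$. Let their directions be $\theta_0,\dots,\theta_m$, and let $\theta$ be the direction of $\lambda$.

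The lines $\mu_{j-1}$ and $\mu_j$ have the same position at time $i_j$, since they are attached to the same box. Adding the displacements gives
$$\sum_j\Delta_j=\ell'',\qquad \sum_j\Delta_j\theta_j=\ell''\theta,\qquad \sum_j\Delta_j\theta_j^2=\ell''\theta^2 .$$
Consequently $\sum_j\Delta_j(\theta_j-\theta)^2=0$, and every $\theta_j$ equals $\theta$. A line is determined by its direction and its position at one time, so every $\mu_j$ equals $\lambda$. In each shared box the path then uses the representing cell. This proves the claim.

Now take a minimum separating set in each side selector, and one in $G''_\lambda$. An $s$–$t$ path that crosses no side selector passes through the source and the sink of copy $\lambda$. By the claim, it meets the separating set of $G''_\lambda$. Thus the union of these sets is separating, and
$$v^*\le(20kK'+K'')W/d .$$

*Condition (G4).* The essential requests for cells are of three kinds.

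First, fix $\lambda$, a path or side selector, and all random choices outside that selector. The given opponent then acts as an opponent for that selector alone. The expected refused size there is at most $4\delta C'$. There are $40k$ such selectors.

Second, fix $\lambda$ and the random choices of all selectors. The opponent acts on the boxes inside copy $\lambda$ as an opponent for $G''$. These boxes contribute at most $4\delta C''$.

Third, consider the redirected requests, and fix all random choices except $\lambda$. This fixes the essential switches of $G''$. By (G1) for the selectors, no request before the end of sweep $\tau'$ depends on $\lambda$. Hence the cells frozen by that moment are also fixed.

The request for a switch $e$ is made before sweep $\tau'+1$ reaches the boxes $(e,p)$. It is therefore refused only if the representing cell was already frozen at the end of sweep $\tau'$. These boxes contain at most $4d^8\cdot\delta d^2=4\delta Q$ frozen cells, and different lines use different cells. So the request is refused with probability at most $4\delta$. The redirected requests contribute at most $4\delta S''$.

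The three contributions add up to at most $4\delta C$. ∎

**Theorem 1.** *Let $a,b,B\ge1$ and $k\ge4$ be integers, and let $\rho\ge1$. Put*
$$d=2^k,\qquad T=\binom{a+b}{a},\qquad K=156k\,(40k)^a\,T,$$
*and suppose that $d\ge40\rho BTK$. Then there is a layered graph of length at most $K$, with at most $d^{35+11(a+b)}$ nodes, that has the following property. No deterministic algorithm with $T$ sweeps of bandwidth $B$ finds a $\rho$-estimate for all capacities from $\{0,1,d^4\}$. If $\rho\ge K$, no such algorithm finds a maximal flow for all these capacities.*

**Proof.** For $0\le i\le a$ and $0\le j\le b$, put
$$T_{i,j}=\binom{i+j}{i},\qquad K_{i,j}=156k\,(40k)^i\,T_{i,j}\le K\le d .$$
We show that any $T_{i,j}$ consecutive sweeps have a gate of weight $K_{i,j}$ with at most $d^{35+11(i+j)}$ elements.

If $i=0$ or $j=0$, use Lemma 3, noting that a gate remains a gate when its weight is increased. Otherwise apply Lemma 4, with a gate for $(i-1,j)$ as $G'$ and a gate for $(i,j-1)$ as $G''$. The induction goes through because
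$$T_{i-1,j}+T_{i,j-1}=T_{i,j},\qquad 40kK_{i-1,j}+K_{i,j-1}=K_{i,j}.$$

Take the resulting gate for sweeps $1,\dots,T$. Given an algorithm, take the opponent of Lemma 2. By (G2) and (G4), some outcome of the random choices has a total refused essential size
$$E\le4\delta KW=\frac{16BTK}{d}\,W\le\frac{0.4\,W}{\rho}.$$
Fix this outcome. By (G1), the lists for $\beta=0$ and $\beta=1$ satisfy the hypothesis of Lemma 2, and the same requests are refused in both. We obtain two inputs on which $s$ gives the same answer. Let $v_0^*$ and $v_1^*$ be their maximum flow values.

Each input can be made to obey all its essential requests by changing capacities by at most $E$ in total. Such a change alters the maximum flow value by at most $E$. By (G3),
$$v_1^*\ge W-E\ge0.6\,W,\qquad v_0^*\le\frac{KW}{d}+E\le\frac{0.425\,W}{\rho}.$$
Thus $v_0^*<v_1^*/\rho$, and no number is a $\rho$-estimate for both inputs.

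If the algorithm finds a maximal flow, then $s$ knows its value. The last assertion follows from Lemma 1. ∎

**Corollary 1.** *For all large $n$, put*
$$M=2^{\frac1{16}\sqrt{\log n/\log\log n}} .$$
*On some layered graph with at most $n$ nodes, and for integer capacities at most $n$, every deterministic sweep algorithm of bandwidth at most $M$ needs more than $M$ sweeps in the worst case to find a maximal flow. The same holds for an $M$-estimate.*

**Proof.** Take
$$a=b=\left\lfloor\sqrt{\frac{\log n}{250\log\log n}}\right\rfloor,\qquad k=\lceil10a\log a\rceil,\qquad B=\rho=K .$$
Since $T\le4^a$, we have $\log K\le2a\log a$ for large $n$. Hence $40\rho BTK\le40K^4\le d$.

Moreover, $(35+22a)k\le250a^2\log a\le\log n$. This bounds both the number of nodes and the capacities by $n$. Finally, $K\ge T\ge2^a\ge M$ for large $n$. ∎

**Corollary 2.** *Fix $0<\varepsilon<1$. For all large $\ell$ there is a layered graph of length at most $\ell$, with $\log n\le(\log\ell)^{O(1/\varepsilon)}$, that has the following property. For capacities polynomial in $\ell$, every deterministic sweep algorithm of bandwidth $\ell$ needs more than $\ell^{1-\varepsilon}$ sweeps in the worst case to find a maximal flow. The same holds for an $\ell^2$-estimate.*

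**Proof.** Take
$$k=\lceil6\log\ell\rceil,\qquad a=\left\lfloor\frac{\varepsilon\log\ell}{2\log(40k)}\right\rfloor,\qquad B=\ell,\qquad\rho=\ell^2 .$$
Let $b$ be the least integer with $T=\binom{a+b}{a}\ge\ell^{1-\varepsilon}$. By minimality, $T\le(a+1)\ell^{1-\varepsilon}$. Also $(40k)^a\le\ell^{\varepsilon/2}$. For large $\ell$ it follows that
$$K\le156k(a+1)\,\ell^{1-\varepsilon/2}\le\ell,\qquad 40\rho BTK\le40\ell^5\le d .$$
So Theorem 1 applies.

Since $\binom{a+b}{a}\ge(b/a)^a$, we have $b\le\lceil a\ell^{1/a}\rceil\le\lceil a(40k)^{4/\varepsilon}\rceil$. Therefore $\log n=O((a+b)k)\le(\log\ell)^{O(1/\varepsilon)}$. ∎

On these networks every fixed power of $\log nU$ is $\ell^{o(1)}$. Corollary 2, applied with $\varepsilon/2$, thus excludes deterministic algorithms with polylogarithmic bandwidth and $\ell^{1-\varepsilon}\,\mathrm{polylog}(nU)$ sweeps.

For estimates, the exponent 1 is attained. The method combines Cohen's path counts [6] with multiplicative weights as in [17]. It is included only to show that Corollary 2 is sharp.

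**Theorem 2.** *An $O(\ell)$-estimate can be found deterministically with $O(\ell\log n\log nU)$ sweeps of bandwidth $O(\log n)$.*

**Proof.** Ignore arcs of capacity zero. If no $s$–$t$ path remains, answer 0. Otherwise a number $F$ is tested as follows.

Each arc has a counter $y_e$, initially 0. A path $P$ has weight $2^{-y(P)}$, where $y(P)$ is the sum of its counters. Let $Z$ be the total weight of all $s$–$t$ paths, and $Z_e$ that of the paths through $e$. Call $e$ *overloaded* if $FZ_e/Z>\kappa_e$. Let $Z'$ be the total weight of the paths without overloaded arcs.

A constant number of sweeps computes these sums. Only nonnegative numbers are added and multiplied. Floating point numbers of $O(\log n)$ bits therefore give a relative error below one percent. Comparisons use the computed values, and the constants below allow for this.

If the computed ratio $Z'/Z$ is at least $1/2$, the test *succeeds*. In that case, send $F2^{-y(P)}/(2Z)$ along each path $P$ without overloaded arcs. This flow is feasible, and shows that $v^*\ge F/8$.

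Otherwise add 1 to the counter of each overloaded arc, and repeat. This multiplies $Z$ by at most $7/8$. It increases $\sum_e\kappa_ey_e$ by at most $2F\sum_eZ_e/Z\le2F\ell$.

After $r=\lceil20\ell\log n\rceil$ repetitions the test *fails*. Then $Z\le n^\ell(7/8)^r\le2^{-r/8}$, so $y(P)\ge r/8$ for every path. Hence $v^*r/8\le\sum_e\kappa_ey_e\le2F\ell r$, that is, $v^*\le16F\ell$.

Test $F=1,2,4,\dots$ until the first failure. Since $v^*\le nU$, this takes $O(\log nU)$ tests. For the last value of $F$, the number $\max(1,F/16)$ is a $256\ell$-estimate. ∎

## EXAMPLE

A reduced BasicGate shows where the gap in flow value arises. Take boxes $(p,q)$ with $1\le p,q\le100$, each with two rows. Feed row 0 from a neck $(0,p)$ and row 1 from a neck $(1,q)$. Let the chosen hub collect column 0 of the boxes $(1,7),\dots,(100,7)$.

If the cells $(0,0)$ of these boxes are open, 100 units reach the hub. If they are closed, each box may still lie on a path to the hub through row 1. But all these paths use the neck $(1,7)$, so at most one unit arrives.

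A second example explains why the upper bound of $O(n)$ sweeps was quoted from [3]. The rules of [4] need an additional case. Take arcs $(s,u)$, $(u,v_i)$ and $(v_i,w_i)$ of capacity 3, and arcs $(w_i,t)$ of capacity 1, for $i=1,2$.

The first ForwardStep sends three units to $w_1$, say. The BackwardStep pulls one unit through $v_2$, and $u$ becomes backflow blocked. After two more Steps the surplus has returned through $v_1$. Then $u$ has inflow 3 and outflow at most 2, and no rule in [4] removes a surplus from a backflow blocked node. The lower bounds above apply to every deterministic completion of these rules by sweeps with short messages.

## CONCLUSION

A deterministic algorithm that sweeps a layered network with short messages cannot find a maximal flow in polylogarithmically many sweeps, whatever it does at the nodes. It cannot even estimate the maximum flow value to the accuracy that a maximal flow guarantees. For such estimates the best exponent of the length, up to factors polylogarithmic in $nU$, is exactly 1.

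Two questions are not settled. In terms of $n$ alone, a wide gap remains between Corollary 1 and the $O(n)$ sweeps of the wave method. Also, the proof does not extend to randomized algorithms, which could sample a few cells of every hub.
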